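\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpp}{\mathbb{R}^2_{++}}
\newcommand{\A}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Internal Habit Formation:\\ An Elementary Proof of Regularity and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleandri, Bondi and Gozzi studied a growth model with multiplicative internal habits in which capital and habit are driven by independent noises, risk aversion exceeds one, and consumption is bounded by a fixed multiple of capital. When this multiple and the discount rate are large enough, they proved that the value function is a classical solution of the HJB equation. Their argument relies on the dynamic programming principle, viscosity solutions and the regularity theory of nonlinear elliptic equations. We give a short proof, under the same assumptions, which needs none of these tools. The HJB equation is reduced to an ordinary differential equation and solved by shooting on bounded intervals, with zero boundary values. It\^o's formula then shows that a limit of these solutions gives the value function. The verification theorem and the existence of a unique optimal control, in feedback form, follow from the same computation.
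\end{abstract}

\noindent\textbf{Keywords:} Habit formation; Stochastic control; Hamilton--Jacobi--Bellman equation; Shooting method; Verification theorem.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 93E20; 49L12; 34B15; 91B62.

\section{Introduction}

In the growth model of \cite{Carroll1997,Carroll2000}, utility depends on the ratio between consumption and a power of the habit stock, and through this channel faster growth can raise saving. The utility is not jointly concave in consumption and habit, so the usual sufficient conditions for optimality do not apply. In the deterministic case, \cite{Bambi2020} overcome this obstacle by Dynamic Programming.

A stochastic version of the model is introduced in \cite{ABG}. The main result there (Theorem 5.4) states that the value function $V$ is a classical solution of the HJB equation in the open first quadrant. The authors first show that $V$ is continuous, then invoke the dynamic programming principle and deduce that $V$ is a viscosity solution. Finally, they solve local Dirichlet problems by a theorem of \cite{Safonov1989}, and identify the solutions with $V$ by the comparison principle of \cite{CIL1992}. We know of no other proof.

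This paper proves the same theorem using only It\^o's formula and the basic existence theory for ordinary and stochastic differential equations. In the model of \cite{ABG}, and under their condition on the parameters (Assumption \ref{ass} below), we establish: (i) that $V$ is a classical solution of the HJB equation, and in particular is continuous (Theorem \ref{thm:main}); (ii) their verification theorem for solutions of polynomial growth satisfying a transversality condition (Theorem \ref{thm:ver}); (iii) that there is a unique optimal control, which has feedback form (Theorem \ref{thm:opt}). These statements are due to \cite{ABG}; our contribution is the proof. It also shows that the second derivatives of $V$ are locally Lipschitz, and that Assumption \ref{ass} can be replaced by the finiteness of $V$ at a single point (Remark \ref{rem:finite}).

The idea is as follows. For homogeneous functions, the HJB equation is an ordinary differential equation (ODE) in the ratio of habit to capital. A solution which vanishes at two values of this ratio dominates $V$ between them, because utility is negative. We use this one inequality three times. It gives the a priori bound needed to construct such solutions by shooting, it gives compactness as the two values tend to $0$ and $\infty$, and it shows that the limit $v$ satisfies $V\le v$. Since $v\le0$ by construction, the feedback control associated with $v$ earns at least $v$, and so $v=V$. No transversality condition has to be checked for $v$.

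The ingredients have a long history. Reduction by homogeneity is standard in portfolio problems with multiplicative habits, see \cite{Rogers2013}, \cite{ABY22} and \cite{AYY24}. The homogeneity of $V$ appears in \cite[Lemma 4.1]{ABG}, where it serves to prove continuity but is not used to reduce the equation. Approximating a problem with nonnegative cost by Dirichlet problems with zero data is also classical, see \cite[Section 3.5]{ABGh2012}; it is a counterpart of the negative dynamic programming of \cite{Strauch1966}. The closest work in method is \cite{SS2015}, where the smoothness of value functions of one-dimensional diffusions is obtained by solving the HJB equation as an ODE and then verifying. See also \cite{GHH2025} for an approach by sub- and supersolutions on open intervals. The theorem of \cite{SS2015} does not cover our reduced problem, whose payoff is unbounded in the control and whose discount rate depends on the control and may be negative (Remark \ref{rem:discount}). Finally, the pathwise bounds on the state, the test control which shows that $V$ is finite, and the treatment of the closed loop equations and of the verification theorem follow \cite{ABG}. All of them are proved below.

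\medskip
Section \ref{sec:model} recalls the control problem, and Section \ref{sec:hjb} reduces its HJB equation to an ODE. In Section \ref{sec:bounds} we bound $V$ from below and from above. Section \ref{sec:solve} has two parts: Subsection \ref{sec:shoot} contains the shooting argument, and Subsection \ref{sec:classical} the proof of the main result, Theorem \ref{thm:main}. Section \ref{sec:ver} deals with the verification theorem and the optimal control.

\section{The Model}\label{sec:model}

Let $W_1,W_2$ be independent Brownian motions on a probability space $(\Omega,\mathcal F,\PP)$, equipped with their augmented natural filtration. Given a consumption process $c$, the capital $k$ and the habit $h$ evolve according to
\begin{equation}\label{eq:state}
\de k_t=(Bk_t-c_t)\,\de t+\beta_1k_t\,\de W_{1,t},\qquad
\de h_t=\rho(c_t-h_t)\,\de t+\beta_2h_t\,\de W_{2,t},
\end{equation}
where $B,\beta_1,\beta_2>0$ and $\rho\in(0,1)$. We write $\R_+=(0,\infty)$ and $\Rpp=(0,\infty)^2$, and take a deterministic initial state $(k_0,h_0)\in\Rpp$. Setting
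\[
K_t=e^{(B-\frac12\beta_1^2)t+\beta_1W_{1,t}},\qquad D_t=e^{-(\rho+\frac12\beta_2^2)t+\beta_2W_{2,t}},
\]
variation of constants gives
\begin{equation}\label{eq:explicit}
k_t=K_t\Big(k_0-\int_0^t\frac{c_s}{K_s}\,\de s\Big),\qquad
h_t=D_t\Big(h_0+\rho\int_0^t\frac{c_s}{D_s}\,\de s\Big).
\end{equation}
Fix $R>0$. The set $\A(k_0,h_0)$ of admissible controls consists of the progressively measurable processes $c$, with locally integrable paths, for which $(k,h)$ almost surely stays in $\Rpp$ and
\[
0<c\le Rk,\qquad \PP\otimes\de t\text{-a.e.}
\]
The preference parameters are $\theta>0$, $\sigma>1$ and $\gamma\in(0,1]$. We use the abbreviations
\[
p=\sigma-1>0,\qquad q=\gamma p>0,\qquad m=p-q\ge0,\qquad \ell(h,c)=\frac{h^q}{p\,c^{p}}>0,
\]
so that the utility $\frac1{1-\sigma}(c/h^\gamma)^{1-\sigma}$ equals $-\ell(h,c)$. With $\ell_t=\ell(h_t,c_t)$, the objective functional and the value function are
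\[
J(k_0,h_0;c)=-\E\int_0^\infty e^{-\theta t}\ell_t\,\de t,\qquad
V(k_0,h_0)=\sup_{c\in\A(k_0,h_0)}J(k_0,h_0;c)\le0.
\]
We denote by $\A^\circ(k_0,h_0)$ the set of admissible controls with $J(k_0,h_0;c)>-\infty$. The following condition, which is \cite[Assumption 2.1]{ABG}, is in force throughout.

\begin{assumption}\label{ass}
We have $R\ge B$ and, with $x^-=\max\{-x,0\}$,
\begin{equation}\label{eq:ass}
\frac\theta p>\frac12(1-\gamma)\beta_1^2+\gamma\Big(\rho+\frac12(\beta_2^2-\beta_1^2)\Big)^-
+p\max\Big\{2,\frac1q\Big\}(\beta_1^2+\gamma^2\beta_2^2).
\end{equation}
\end{assumption}

A function $v$ on $\Rpp$ has \emph{polynomial growth} if $|v(k,h)|\le C(k+h+k^{-1}+h^{-1})^N$ for some $C,N>0$. The next lemma controls such functions along admissible trajectories.

\begin{lemma}\label{lem:paths}
For every $c\in\A(k_0,h_0)$, almost surely, for all $t\ge0$,
\begin{equation}\label{eq:paths}
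k_0e^{-Rt}K_t\le k_t\le k_0K_t,\qquad
h_0D_t\le h_t\le D_t\Big(h_0+\rho Rk_0\int_0^t\frac{K_s}{D_s}\,\de s\Big).
\end{equation}
Hence $\E\sup_{t\le T}|v(k_t,h_t)|<\infty$ for every $T>0$ and every continuous $v$ of polynomial growth.
\end{lemma}

\begin{proof}
By \eqref{eq:explicit}, the path $\log(k_t/K_t)$ is locally absolutely continuous, with derivative $-c_t/k_t\in[-R,0]$. This gives the bounds on $k$. Inserting $0<c_s\le Rk_0K_s$ in \eqref{eq:explicit} gives those on $h$. Thus $\sup_{t\le T}|v(k_t,h_t)|\le C\exp\big(C\sup_{t\le T}(|W_{1,t}|+|W_{2,t}|)\big)$ for a suitable constant $C$, and the right-hand side is integrable.
\end{proof}

\section{HJB Equation: Reduction to One Variable}\label{sec:hjb}

For $(k,h)\in\Rpp$ and $\pi=(\pi_k,\pi_h)\in\R^2$, let
\[
g(c;k,h,\pi)=-c(\pi_k-\rho\pi_h)-\ell(h,c),\qquad G(k,h,\pi)=\sup_{0<c\le Rk}g(c;k,h,\pi).
\]
The HJB equation of the problem is
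\begin{equation}\label{eq:hjb}
\theta v=Bk\,\partial_kv-\rho h\,\partial_hv+\tfrac12\beta_1^2k^2\partial_{kk}v+\tfrac12\beta_2^2h^2\partial_{hh}v+G(k,h,\nabla v).
\end{equation}
A \emph{classical solution} is a function $v\in C^2(\Rpp)$ which satisfies \eqref{eq:hjb} at every point of $\Rpp$.

The derivative $\partial_cg=h^qc^{-\sigma}-(\pi_k-\rho\pi_h)$ is strictly decreasing in $c$ and tends to $+\infty$ as $c\downarrow0$. Therefore the supremum defining $G$ is attained at exactly one point, namely
\begin{equation}\label{eq:Gamma}
\Gamma(k,h,\pi)=\big(\max\{(Rk)^{-\sigma},\,h^{-q}(\pi_k-\rho\pi_h)\}\big)^{-1/\sigma}\in(0,Rk].
\end{equation}
This formula shows that $\Gamma$, and hence $G$, is locally Lipschitz on $\Rpp\times\R^2$.

We look for solutions of \eqref{eq:hjb} of the form
\[
v^u(k,h)\coloneqq-k^{-m}u(h/k),\qquad u\in C^2(\R_+).
\]
Define
\[
\Psi(x,y)=\min_{0<\eta\le R}\{\eta y+\ell(x,\eta)\}=-G(1,x,(y,0)),\qquad x>0,\ y\in\R,
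\]
and consider the ODE
\begin{equation}\label{eq:ode}
\tfrac12(\beta_1^2+\beta_2^2)x^2u''+\kappa_1xu'+\kappa_0u+\Psi\big(x,\,mu+(x+\rho)u'\big)=0,\qquad x\in\R_+,
\end{equation}
where $\kappa_1=(m+1)\beta_1^2-B-\rho$ and $\kappa_0=\frac12m(m+1)\beta_1^2-mB-\theta$. By a solution of \eqref{eq:ode} we always mean a $C^2$ solution on all of $\R_+$.

\begin{lemma}\label{lem:ode}
Equation \eqref{eq:ode} has the following properties.
\begin{enumerate}
\item[(a)] If $u$ is a solution, then $v^u$ is a classical solution of \eqref{eq:hjb}.
\item[(b)] For every $(\xi,y_0,y_1)\in\R_+\times\R^2$ there is a unique solution with $u(\xi)=y_0$ and $u'(\xi)=y_1$. The functions $u$ and $u'$ depend continuously on $(\xi,y_0,y_1)$, uniformly on compact subsets of $\R_+$, and $u''$ is locally Lipschitz.
\item[(c)] If a solution satisfies $u(x)=u'(x)=0$ at some point $x$, then $u''(x)<0$.
\end{enumerate}
\end{lemma}

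\begin{proof}
(a) For $v=v^u$ and $x=h/k$ we have
\begin{align*}
k\,\partial_kv&=k^{-m}(mu+xu'),& k^2\partial_{kk}v&=-k^{-m}\big(m(m+1)u+2(m+1)xu'+x^2u''\big),\\
k\,\partial_hv&=-k^{-m}u',& h^2\partial_{hh}v&=-k^{-m}x^2u''.
\end{align*}
Since $\ell(h,\eta k)=k^{-m}\ell(x,\eta)$, the substitution $c=\eta k$ gives
\[
G(k,h,\nabla v)=-k^{-m}\Psi\big(x,\,mu+(x+\rho)u'\big).
\]
Multiplying \eqref{eq:hjb} by $-k^m$ now turns it into \eqref{eq:ode}.

(b) The function $\Psi$ is locally Lipschitz because $G$ is. Moreover, $\Psi(x,\cdot)$ is $R$-Lipschitz on $\R$, being a minimum of affine functions with slopes in $(0,R]$. So \eqref{eq:ode} reads $u''=F(x,u,u')$, where $F$ is locally Lipschitz, and globally Lipschitz in $(u,u')$ uniformly for $x$ in compact subsets of $\R_+$. Global existence, uniqueness and continuous dependence are then given by the Cauchy--Lipschitz theorem, and the equation shows that $u''$ is locally Lipschitz.

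(c) This follows from \eqref{eq:ode}, since $\Psi(x,0)=\ell(x,R)>0$.
\end{proof}

\begin{remark}\label{rem:discount}
For a fixed consumption rate $\eta$, the coefficient of $u$ in \eqref{eq:ode} is $\kappa_0+m\eta$. If $\gamma<1$ and $R$ is large, it is positive for $\eta$ near $R$, which amounts to a negative discount rate. The usual maximum principle is then unavailable. We shall instead bound solutions of \eqref{eq:ode} by comparing them with $V$.
\end{remark}

\section{Bounds on the Value Function $V$}\label{sec:bounds}

This section contains the two estimates on which the proof rests. Neither requires any regularity of $V$. We begin with the lower bound.

\begin{proposition}\label{prop:lower}
There is a constant $C_0>0$ such that
\begin{equation}\label{eq:lower}
V(k_0,h_0)\ge-C_0\,k_0^{-p}(k_0+h_0)^q,\qquad (k_0,h_0)\in\Rpp.
\end{equation}
In particular, $\A^\circ(k_0,h_0)\neq\emptyset$ and $V$ has polynomial growth.
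\end{proposition}

\begin{proof}
Let $A_t=e^{-Bt}K_t$ and $c_t=Bk_0A_t$. By \eqref{eq:explicit}, $k_t=k_0A_t$, so $c=Bk$ is admissible and $\ell_t=p^{-1}B^{-p}(h_tk_t^{-1/\gamma})^q$. In terms of the geometric Brownian motions $Y=DA^{-1/\gamma}$ and $Z=A^{1-1/\gamma}$, formula \eqref{eq:explicit} reads
\[
h_tk_t^{-1/\gamma}=k_0^{-1/\gamma}\Big(h_0Y_t+\rho Bk_0\int_0^t\frac{Y_t}{Y_s}\,Z_s\,\de s\Big).
\]
Let $r=\max\{q,1\}$, and write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The formula for lognormal moments gives $\|Y_t\|_r=e^{\mu_1t}$ and $\|Z_t\|_r=e^{\mu_2t}$, where
\begin{align*}
\gamma\mu_1&=\frac12(1-\gamma)\beta_1^2-\gamma\Big(\rho+\frac12(\beta_2^2-\beta_1^2)\Big)+\frac r{2\gamma}(\beta_1^2+\gamma^2\beta_2^2),\\
\gamma\mu_2&=\frac12(1-\gamma)\beta_1^2+\frac r{2\gamma}(1-\gamma)^2\beta_1^2.
\end{align*}
As $r/\gamma=p\max\{1,1/q\}$, neither expression exceeds the right-hand side of \eqref{eq:ass}. Thus $\mu=\max\{\mu_1,\mu_2\}$ satisfies $q\mu<\theta$. The ratio $Y_t/Y_s$ is independent of $Z_s$ and distributed as $Y_{t-s}$, so Minkowski's inequality yields
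\[
\|h_tk_t^{-1/\gamma}\|_r\le k_0^{-1/\gamma}(h_0+\rho Bk_0t)\,e^{\mu t}.
\]
Since $q\le r$, Jensen's inequality gives $\E\,\ell_t\le p^{-1}B^{-p}k_0^{-p}(k_0+h_0)^q(1+\rho Bt)^qe^{q\mu t}$. Integrating against $e^{-\theta t}\,\de t$ proves \eqref{eq:lower}.
\end{proof}

For the upper bound we need It\^o's formula in the following form. Given $v\in C^2(\Rpp)$ and an admissible control $c$, set
\[
\Delta^v_t=G\big(k_t,h_t,\nabla v(k_t,h_t)\big)-g\big(c_t;k_t,h_t,\nabla v(k_t,h_t)\big),\qquad
\Gamma_v(k,h)=\Gamma\big(k,h,\nabla v(k,h)\big).
\]
Up to a $\PP\otimes\de t$-null set, we have $\Delta^v_t\ge0$, with equality if and only if $c_t=\Gamma_v(k_t,h_t)$.

\begin{lemma}\label{lem:ito}
Let $v$ be a classical solution of \eqref{eq:hjb}, let $c\in\A(k_0,h_0)$, and let $\tau$ be a bounded stopping time with $\E\sup_{t\le\tau}|v(k_t,h_t)|<\infty$. Then, in $(-\infty,\infty]$,
\begin{equation}\label{eq:ito}
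v(k_0,h_0)+\E\int_0^\tau e^{-\theta t}\ell_t\,\de t
=\E\big[e^{-\theta\tau}v(k_\tau,h_\tau)\big]+\E\int_0^\tau e^{-\theta t}\Delta^v_t\,\de t.
\end{equation}
In particular, if $v$ has polynomial growth, then \eqref{eq:ito} holds for every constant time $\tau=T$.
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{eq:hjb}, the drift of $e^{-\theta t}v(k_t,h_t)$ is
\[
e^{-\theta t}\big(-c_t(\partial_kv-\rho\,\partial_hv)-G(k_t,h_t,\nabla v)\big)=e^{-\theta t}(\ell_t-\Delta^v_t).
\]
Until the exit time $\zeta_j$ of $(k,h)$ from $(1/j,j)^2$, this drift and the integrands of the stochastic integrals are bounded. Hence \eqref{eq:ito} holds with $\tau\wedge\zeta_j$ in place of $\tau$. Since $\zeta_j\uparrow\infty$ almost surely, we conclude by monotone convergence in the two integrals and dominated convergence in the remaining term. The last assertion follows from Lemma \ref{lem:paths}.
\end{proof}

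We can now prove the key inequality.

\begin{proposition}\label{prop:upper}
Let $0<a<b$, let $u$ be a solution of \eqref{eq:ode} with $u(a)=u(b)=0$, and put $v=v^u$. Suppose that $a<h_0/k_0<b$ and $c\in\A^\circ(k_0,h_0)$, and let $\tau\le\infty$ be the exit time of $h_t/k_t$ from $(a,b)$. Then
\begin{equation}\label{eq:upper}
J(k_0,h_0;c)+\E\int_0^\tau e^{-\theta t}\Delta^v_t\,\de t\le v(k_0,h_0).
\end{equation}
Consequently, $V(k_0,h_0)\le v(k_0,h_0)$, and
\begin{equation}\label{eq:apriori}
u(x)\le C_0(1+x)^q,\qquad x\in[a,b].
\end{equation}
\end{proposition}

\begin{proof}
Let $M=\max_{[a,b]}|u|$. For $t\le\tau$ we have $|v(k_t,h_t)|\le Mk_t^{-m}$. By Lemma \ref{lem:paths}, we may therefore apply \eqref{eq:ito} at the time $\tau\wedge T$. Since $v(k_\tau,h_\tau)=0$ on $\{\tau\le T\}$ and $\ell>0$, this gives
\[
J(k_0,h_0;c)+\E\int_0^{\tau\wedge T}e^{-\theta t}\Delta^v_t\,\de t\le v(k_0,h_0)+M\varepsilon(T),
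\qquad \varepsilon(T)\coloneqq\E\big[e^{-\theta T}k_T^{-m}1_{\{T<\tau\}}\big].
\]
Before $\tau$ we have $h_t\ge ak_t$ and $c_t\le Rk_t$, and so $k_t^{-m}\le pR^pa^{-q}\ell_t$, $\PP\otimes\de t$-a.e. Hence
\[
\int_0^\infty\varepsilon(T)\,\de T\le pR^pa^{-q}\,|J(k_0,h_0;c)|<\infty.
\]
Thus $\varepsilon(T_j)\to0$ along some sequence $T_j\uparrow\infty$, and \eqref{eq:upper} follows by monotone convergence. Dropping the integral and taking the supremum over $c$ gives $V(k_0,h_0)\le v(k_0,h_0)$. For $(k_0,h_0)=(1,x)$ this says that $u(x)\le-V(1,x)$, so \eqref{eq:apriori} follows from \eqref{eq:lower}.
\end{proof}

\section{Solving the HJB Equation}\label{sec:solve}

Here we construct nonnegative solutions of the kind considered in Proposition \ref{prop:upper}, and then recover $V$ from them by letting the interval grow.

\subsection{The Dirichlet Problem Has a Nonnegative Solution}\label{sec:shoot}

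\begin{proposition}\label{prop:shoot}
For all $0<a<b$, there is a solution $u$ of \eqref{eq:ode} with $u(a)=u(b)=0$ and $u\ge0$ on $[a,b]$.
\end{proposition}

\begin{proof}
For $s\in\R$, let $u_s$ be the solution with $u_s(a)=0$ and $u_s'(a)=s$, and define
\[
S=\Big\{s\in\R:\ \min_{[a,b]}u_s<0\Big\}.
\]
This set is open by Lemma \ref{lem:ode}(b), and it contains $0$ by Lemma \ref{lem:ode}(c).

\smallskip
\noindent\underline{\emph{Step I}}. We show that $S$ is bounded above. If $s\in S$ is positive, then $u_s$ is positive immediately to the right of $a$ and has a first zero $z\in(a,b)$. By Rolle's theorem, $u_s'(\xi)=0$ for some $\xi\in(a,z)$. By \eqref{eq:apriori}, applied on $[a,z]$, the data $(\xi,u_s(\xi),u_s'(\xi))$ lie in the compact set
\[
[a,b]\times[0,C_0(1+b)^q]\times\{0\},
\]
which does not depend on $s$. By Lemma \ref{lem:ode}(b), $s=u_s'(a)$ is a continuous function of these data, and hence is bounded.

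\smallskip
\noindent\underline{\emph{Step II}}. Let $s^*=\sup S$ and $u=u_{s^*}$. Since $S$ is open and contains $0$, we have $s^*>0$ and $s^*\notin S$. Thus $u\ge0$ on $[a,b]$. In fact $u>0$ on $(a,b)$, because at an interior zero we would have $u'=0$ and $u''\ge0$, contrary to Lemma \ref{lem:ode}(c).

Suppose that $u(b)>0$. Then, for some $a'\in(a,b)$, we have $u'>0$ on $[a,a']$ and $u>0$ on $[a',b]$. By Lemma \ref{lem:ode}(b), both inequalities also hold for $u_s$ when $s$ is close to $s^*$. No such $s$ belongs to $S$, which contradicts the definition of $s^*$. Therefore $u(b)=0$.
\end{proof}

\subsection{$V$ Solves the HJB Equation in the Classical Sense}\label{sec:classical}

We first check that feedback maps produce admissible controls.

\begin{lemma}\label{lem:closed}
Let $v\in C^2(\Rpp)$ and $(k_0,h_0)\in\Rpp$. The closed loop equations, that is, \eqref{eq:state} with $c_t=\Gamma_v(k_t,h_t)$, have a pathwise unique strong solution on $[0,\infty)$ with values in $\Rpp$. The control $c^v_t\coloneqq\Gamma_v(k_t,h_t)$ belongs to $\A(k_0,h_0)$.
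\end{lemma}

\begin{proof}
By \eqref{eq:Gamma}, the coefficients are locally Lipschitz on $\Rpp$. Hence there is a pathwise unique strong solution up to $\zeta=\lim_j\zeta_j$, where $\zeta_j$ is the exit time from $(1/j,j)^2$: one cuts off the coefficients outside these squares and applies the existence and uniqueness theorem for Lipschitz coefficients, see \cite[Section 5.2]{KS1991}. Since $0<\Gamma_v(k,h)\le Rk$, the pathwise proof of \eqref{eq:paths} is valid on $[0,\zeta)$. On $\{\zeta<\infty\}$ the path would therefore stay in a compact subset of $\Rpp$ up to time $\zeta$, contrary to the definition of $\zeta$. So $\zeta=\infty$ almost surely, and $c^v$ is admissible.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the value function $V$ belongs to $C^2(\Rpp)$ and is a classical solution of the HJB equation \eqref{eq:hjb}. Its second derivatives are locally Lipschitz.
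\end{theorem}

\begin{proof}
For $n\ge2$, let $u_n$ be a solution given by Proposition \ref{prop:shoot} for $[a,b]=[1/n,n]$. By \eqref{eq:apriori}, $0\le u_n\le3^qC_0$ on $[1,2]$. By the mean value theorem, $|u_n'(\xi_n)|\le3^qC_0$ for some $\xi_n\in[1,2]$. Along a subsequence, the data $(\xi_n,u_n(\xi_n),u_n'(\xi_n))$ thus converge in $[1,2]\times\R^2$. By Lemma \ref{lem:ode}(b), there is a solution $u$ of \eqref{eq:ode} such that, along this subsequence,
\begin{equation}\label{eq:conv}
u_n\to u\quad\text{and}\quad u_n'\to u',\qquad\text{locally uniformly on }\R_+.
\end{equation}
By Lemma \ref{lem:ode}, $v=v^u$ is a classical solution of \eqref{eq:hjb} with locally Lipschitz second derivatives. It remains to prove that $v=V$.

By Propositions \ref{prop:upper} and \ref{prop:shoot}, we have $V\le v^{u_n}\le0$ wherever $1/n<h/k<n$. In the limit,
\[
V\le v\le0\qquad\text{on }\Rpp.
\]
In particular, $v$ has polynomial growth, by \eqref{eq:lower}. Now fix $(k_0,h_0)\in\Rpp$, and apply \eqref{eq:ito} with $\tau=T$ to the control $c^v$ of Lemma \ref{lem:closed}. For this control $\Delta^v=0$, so
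\[
v(k_0,h_0)+\E\int_0^Te^{-\theta t}\ell_t\,\de t=\E\big[e^{-\theta T}v(k_T,h_T)\big]\le0.
\]
Letting $T\to\infty$, we obtain
\begin{equation}\label{eq:attained}
v(k_0,h_0)\le J(k_0,h_0;c^v)\le V(k_0,h_0).
\end{equation}
Hence $v=V$.
\end{proof}

\begin{remark}\label{rem:finite}
Assumption \ref{ass} is used in this paper only to obtain \eqref{eq:lower}, and that bound holds as soon as $V$ is finite at one point $(\bar k,\bar h)$. Indeed, take $c\in\A^\circ(\bar k,\bar h)$ and $\lambda=k_0/\bar k$. By \eqref{eq:explicit}, $\lambda c\in\A(k_0,h_0)$, and its habit process is at most $\max\{\lambda,h_0/\bar h\}$ times that of $c$. Hence
\[
|J(k_0,h_0;\lambda c)|\le\lambda^{-p}\max\{\lambda,h_0/\bar h\}^q\,|J(\bar k,\bar h;c)|,
\]
which implies \eqref{eq:lower}. Thus Theorem \ref{thm:main} and the results of Section \ref{sec:ver} remain true if Assumption \ref{ass} is replaced by $V\not\equiv-\infty$.
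\end{remark}

\section{Verification Theorem and Optimal Control}\label{sec:ver}

The proof of the main theorem is complete. In this section we deduce the other principal results of \cite{ABG}, namely their Theorem 6.3, Proposition 6.5 and Theorem 6.6.

\begin{theorem}[Verification]\label{thm:ver}
Let Assumption \ref{ass} hold, and let $v$ be a classical solution of \eqref{eq:hjb} of polynomial growth such that
\begin{equation}\label{eq:trans}
\limsup_{T\to\infty}\E\big[e^{-\theta T}v(k_T,h_T)\big]=0,\qquad (k_0,h_0)\in\Rpp,\ c\in\A^\circ(k_0,h_0).
\end{equation}
Then $v\ge V$ on $\Rpp$. If, moreover, some $c\in\A^\circ(k_0,h_0)$ satisfies $c_t=\Gamma_v(k_t,h_t)$, $\PP\otimes\de t$-a.e., then $c$ is optimal and $v(k_0,h_0)=V(k_0,h_0)$.
\end{theorem}

\begin{proof}
Let $c\in\A^\circ(k_0,h_0)$. Take $\tau=T$ in \eqref{eq:ito}, and let $T\to\infty$ along a sequence realizing the upper limit in \eqref{eq:trans}. This gives
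\begin{equation}\label{eq:fund}
v(k_0,h_0)=J(k_0,h_0;c)+\E\int_0^\infty e^{-\theta t}\Delta^v_t\,\de t.
\end{equation}
Both assertions follow, because $\Delta^v\ge0$, with equality when $c_t=\Gamma_v(k_t,h_t)$.
\end{proof}

The approximation \eqref{eq:conv} shows that this theorem applies to $V$ itself.

\begin{proposition}\label{prop:trans}
Under Assumption \ref{ass}, $\E[e^{-\theta T}V(k_T,h_T)]\to0$ as $T\to\infty$, for every $(k_0,h_0)\in\Rpp$ and $c\in\A^\circ(k_0,h_0)$. In particular, \eqref{eq:fund} holds with $v=V$.
\end{proposition}

\begin{proof}
Let $v_n=v^{u_n}$, with $u_n$ as in \eqref{eq:conv}, and let $\tau_n$ be the exit time of $h_t/k_t$ from $(1/n,n)$. Then $\tau_n\to\infty$ almost surely. Moreover, $v_n\to V$ and $\nabla v_n\to\nabla V$ pointwise, so $\Delta^{v_n}_t\to\Delta^V_t$. Writing \eqref{eq:upper} for $v_n$ and applying Fatou's lemma, we find
\[
J(k_0,h_0;c)+\E\int_0^\infty e^{-\theta t}\Delta^V_t\,\de t\le V(k_0,h_0).
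\]
By Theorem \ref{thm:main} and Proposition \ref{prop:lower}, we may use \eqref{eq:ito} with $v=V$ and $\tau=T$. Therefore
\[
\lim_{T\to\infty}\E\big[e^{-\theta T}V(k_T,h_T)\big]
=V(k_0,h_0)-J(k_0,h_0;c)-\E\int_0^\infty e^{-\theta t}\Delta^V_t\,\de t\ge0.
\]
Since $V\le0$, the limit is zero.
\end{proof}

\begin{theorem}\label{thm:opt}
Let Assumption \ref{ass} hold and let $(k_0,h_0)\in\Rpp$. The closed loop equations associated with $\Gamma_V$ have a pathwise unique solution $(k^*,h^*)$ with values in $\Rpp$. The control $c^*_t=\Gamma_V(k^*_t,h^*_t)$ belongs to $\A^\circ(k_0,h_0)$ and is, up to $\PP\otimes\de t$-null sets, the only optimal control.
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:closed}. By \eqref{eq:attained}, $J(k_0,h_0;c^*)=V(k_0,h_0)>-\infty$. If $c$ is any optimal control, then $c\in\A^\circ(k_0,h_0)$, and \eqref{eq:fund} with $v=V$ forces $\Delta^V=0$. This means that $c_t=\Gamma_V(k_t,h_t)$, $\PP\otimes\de t$-a.e. The state process of $c$ thus solves the closed loop equations, so it coincides with $(k^*,h^*)$, and $c=c^*$ almost everywhere.
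\end{proof}

\end{document}
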